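\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\def\A{{\mathbf A}}
\def\B{{\mathbf B}}
\def\X{{\mathbf X}}
\def\W{{\mathbf W}}
\def\V{{\mathbf V}}
\def\Z{{\mathbf Z}}
\def\T{{\mathcal T}}
\def\R{{\mathbb R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Error Constants for the Fusion of Sparse Reconstruction Algorithms with Multiple Measurement Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study MMV-FACS, the scheme of Deepa, Ambat and Hari that fuses several support estimates of a jointly sparse signal. Its error is governed by the signal energy that all participating algorithms miss and by the noise. For every restricted isometry constant $\delta\in(0,1)$, we determine the smallest possible coefficients of these two terms and prove one bound that has both. They are given by explicit formulas and grow as $(1-\delta)^{-1}$, whereas the original coefficients grow as $(1-\delta)^{-2}$. They are also strictly smaller than those obtained from the sharper analysis of subspace pursuit. For sparse signals and clean measurements, we obtain the exact threshold below which fusion is guaranteed to beat a participating algorithm. The matching examples need only two participating algorithms.
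\end{abstract}

\section{Introduction}
In Compressed Sensing, a sparse vector is recovered from a small number of noisy linear measurements. In the Multiple Measurement Vector (MMV) problem \cite{Cotter}, $L$ vectors with a common support of size $K$ are measured by the same matrix:
\begin{equation}\label{model}
\B=\A\X+\W,\qquad \A\in\R^{M\times N},\quad \X\in\R^{N\times L}.
\end{equation}
Convex, greedy and Bayesian methods exist for this problem, and none of them is best on all signals.

Ambat {\em et al.} \cite{FuGP,FACS,CoMACS} therefore proposed to run several methods and fuse their support estimates. Deepa {\em et al.} \cite{DAH} carried this idea over to \eqref{model} under the name MMV-FACS. Their main theorem bounds the error under the Restricted Isometry Property (RIP), and gives a condition for a gain over each participating algorithm.

The operations used in the fusion also occur in subspace pursuit \cite{Dai}. The strongest estimates we know for them are due to Song {\em et al.} \cite{Song}, who build on Foucart \cite{Foucart}. For $L=1$ these already give better constants than \cite{DAH}, so we compare with both papers. For hard thresholding taken alone, the optimal constant is the golden ratio, as shown by Shen and Li \cite{Shen} and by Zhao and Luo \cite{Zhao}. These analyses treat one operation at a time, and do not give the optimal constants for the whole scheme.

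In this paper we find those constants, for every value of the restricted isometry constant. Theorem~\ref{main} gives the improved error bound and gain condition, and Theorem~\ref{sharp} gives the matching examples. The proof uses the fact that both least-squares steps involve the same Gram matrix. The idea of writing a worst case as a semidefinite program comes from performance estimation in optimization \cite{Drori,Taylor,BHG}. The program that arises here can be solved by hand.

\subsection*{Notations:}
$\A_\T$ consists of the columns of $\A$ indexed by $\T$, and $\X_{\T,:}$ of the corresponding rows of $\X$. The matrix $\X^K$ keeps the $K$ rows of largest $\ell_2$-norm and is zero elsewhere. We write $\nm{\X}_F$ for the Frobenius norm, $\nm{\X}_{2,1}$ for the sum of the row norms, and $\A^\dagger$ for the pseudo-inverse. Vectors and operators on auxiliary Euclidean spaces are in italics. For them, $\nm\cdot$ is the Euclidean or spectral norm, and $z_S$ is the component of $z$ in the subspace $S$. For a symmetric matrix $\Lambda$ we put $\Lambda[z]=z^T\Lambda z$. Throughout, $0<\delta<1$ and
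\[
\kappa=\frac1{1-\delta^2},\qquad t=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \varphi=\frac{1+\sqrt5}2 .
\]

\section{Problem Formulation}
The signal $\X$ and the noise $\W$ in \eqref{model} are arbitrary. Let $\T$ index the $K$ rows kept in $\X^K$. We call $\X$ $K$-sparse if $\X=\X^K$. The restricted isometry constant $\delta_s$ of $\A$ is the maximum of $\nm{\A_\Omega^T\A_\Omega-\mathbf I}$ over $|\Omega|\le s$.

There are $P\ge2$ participating algorithms. The $i^{\text{th}}$ returns a set $\hat\T_i$ of $K$ indices and an estimate $\hat\X_i$ whose other rows vanish. Nothing else is assumed about them. Put $\Gamma=\bigcup_i\hat\T_i$ and $R=|\Gamma|\le M$. We ask for the best error bounds whose coefficients depend only on an upper bound $\delta$ for $\delta_{R+K}$.

\section{The Fusion Algorithm for the MMV Problem}
MMV-FACS \cite{DAH} has three steps.
\begin{enumerate}
\item Set $\V_{\Gamma,:}=\A_\Gamma^\dagger\B$ and $\V_{\Gamma^c,:}=\mathbf 0$.
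\item Let $\hat\T\subseteq\Gamma$ index $K$ rows of $\V$ of largest norm, with ties broken in any way.
\item Set $\hat\X_{\hat\T,:}=\A_{\hat\T}^\dagger\B$ and $\hat\X_{\hat\T^c,:}=\mathbf 0$.
\end{enumerate}
For $\delta_{R+K}\le\delta$, Theorem~1 of \cite{DAH} states that
\begin{equation}\label{old}
\nm{\X-\hat\X}_F\le C_1'\nm{\X-\X^K}_F+C_2'\nm{\X-\X^K}_{2,1}+C_3'\nm{\X_{\Gamma^c,:}}_F+\nu'\nm\W_F,
\end{equation}
where
\[
C_3'=\frac{1+\delta}{(1-\delta)^2},\quad \nu'=\frac{3-\delta}{(1-\delta)^2},\quad
C_1'=1+\nu'\sqrt{1+\delta},\quad C_2'=\nu'\sqrt{\frac{1+\delta}{R+K}}.
\]

\subsection*{Remark:}
For $L=1$ and a $K$-sparse signal, inequalities (12) and (13) of \cite[Lemma~5]{Song} give
\[
\nm{\X_{\hat\T^c,:}}_F\le\sqrt{1+2t^2}\,\nm{\X_{\Gamma^c,:}}_F+\frac{\sqrt{2(1+\delta)}}{1-\delta}\nm\W_F .
\]
Applying their (12) again, to Step~3, replaces $C_3'$ and $\nu'$ by
\begin{equation}\label{song}
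C_3''=\frac{\sqrt{1+\delta^2}}{1-\delta^2},\qquad
\nu''=\frac{\sqrt{1+\delta}}{1-\delta}+\frac{\sqrt2}{(1-\delta)^{3/2}}.
\end{equation}

\section{Theoretical Study of MMV-FACS}
As in \cite{DAH}, the Signal-to-Reconstruction-Error Ratio (SRER) is $\nm\X_F^2/\nm{\X-\hat\X}_F^2$. The SRER gain over the $i^{\text{th}}$ algorithm is thus $\nm{\X-\hat\X_i}_F^2/\nm{\X-\hat\X}_F^2$.

We first define the optimal constants. Let $\mathcal H$ be the set of symmetric $2\times2$ matrices $H=(h_{ij})$ with $\nm{H-I}\le\delta$. Put
\begin{equation}\label{nu}
F_H=\begin{pmatrix}1-h_{12}/h_{11}&0\\1&1\end{pmatrix},\qquad
\nu=\max_{H\in\mathcal H}\nm{F_HH^{-1/2}}.
\end{equation}
Let $\gamma\in(0,1)$ be the unique real root of
\begin{equation}\label{cubic}
\gamma^3+\delta^2\gamma=1-\delta^2 .
\end{equation}
Equivalently $\delta^2=(1-\gamma^3)/(1+\gamma)$, so $\gamma$ decreases as $\delta$ increases. The polynomial $(1-3\gamma)(1-\gamma^2)-\gamma^4$ is decreasing on $[0,1/3]$ and negative on $[1/3,1]$. It has one zero $\gamma_0\approx0.329$ in $(0,1)$. Let $\delta_0\approx0.852$ be the corresponding value of $\delta$, and put
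\begin{equation}\label{alpha}
\alpha=\begin{cases}
\displaystyle\max_{H\in\mathcal H}\bigl\lVert F_HH^{-1}\bigl(\delta^2I-(H-I)^2\bigr)^{1/2}\bigr\rVert,&\delta<\delta_0,\\[3mm]
\displaystyle\frac{1+2\gamma}{\gamma}\sqrt{\frac{1-\gamma}{1+\gamma^2}},&\delta\ge\delta_0 .
\end{cases}
\end{equation}
Proposition~\ref{compare} below gives elementary estimates of both constants.

A \emph{configuration} consists of a finite-dimensional Euclidean space with an orthogonal splitting $S\oplus D\oplus E\oplus U$, a symmetric operator $G$ with $\nm{G-I}\le\delta$, and vectors $e,u$ such that
\begin{equation}\label{config}
u_U=0,\qquad (Gu)_S=0,\qquad u_E=-e_E,\qquad \nm{u_D}\le\nm{e_S}.
\end{equation}
The four subspaces will represent the selected rows, the discarded true rows, the discarded false rows, and the undetected true rows. The vector $e$ will be an error of Step~1, and $u$ the change caused by Steps~2 and~3.

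We use a standard estimate \cite{Foucart}. If $(Gz)_J=0$ for a subspace $J$, then $\nm{z_J}=\nm{((I-G)z)_J}\le\delta\nm z$, and hence
\begin{equation}\label{basic}
\nm z\le\sqrt\kappa\,\nm{z_{J^\perp}}.
\end{equation}

\begin{lem}\label{noise}
Every configuration with $e_U=0$ satisfies $\nm{e+u}\le\nu\ip e{Ge}^{1/2}$. Equality holds for some configuration with $E=U=\{0\}$ and $e_S\ne0$.
\end{lem}
\noindent\textit{Proof}: See Appendix~\ref{appA}.

\begin{lem}\label{missed}
Every configuration with $Ge\in U$ satisfies $\nm{(e+u)_{S\oplus D}}\le\alpha\nm{e_U}$. Equality holds for some such configuration with $E=\{0\}$, $\dim U=1$, $\nm{e_U}=1$ and $e_S\ne0$. Moreover, for all real $r$,
\begin{equation}\label{theta}
\alpha^2\le\Theta(r):=\bigl(1+\kappa(1+r^2)\bigr)\Bigl(\kappa-\frac{2r}{1+r^2}\Bigr).
\end{equation}
\end{lem}
\noindent\textit{Proof}: See Appendix~\ref{appB}.

\subsection{Performance for Arbitrary Signals and Noisy Measurements}
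Let $\Z$ be $\X$ with the rows in $\Gamma\cup\T$ set to zero, and put
\[
m=\nm{\X_{\T\setminus\Gamma,:}}_F,\qquad \sigma=\nm{\X_{\Gamma\setminus\T,:}}_F .
\]
Then $\nm{\X_{\Gamma^c,:}}_F^2=m^2+\nm\Z_F^2$ and $\nm{\X-\X^K}_F^2=\sigma^2+\nm\Z_F^2$.

\begin{thm}\label{main}
Let $\X$ and $\W$ be arbitrary, and suppose that $\delta_{R+K}\le\delta<1$.
\begin{enumerate}
\item[i)] Reconstruction error:
\begin{equation}\label{new}
\nm{\X-\hat\X}_F^2\le\nm{\X_{\Gamma^c,:}}_F^2+\bigl(\alpha m+\sqrt\kappa\,\sigma+\nu\nm{\W+\A\Z}_F\bigr)^2 .
\end{equation}
In particular,
\begin{equation}\label{linear}
\nm{\X-\hat\X}_F\le C_1\nm{\X-\X^K}_F+C_2\nm{\X-\X^K}_{2,1}+C_3m+\nu\nm\W_F,
\end{equation}
where
\[
C_1=\sqrt{1+\kappa+(1+\delta)\nu^2},\qquad C_2=\nu\sqrt{\frac{1+\delta}{R+K}},\qquad C_3=\sqrt{1+\alpha^2}.
\]
\item[ii)] SRER gain: Suppose that $\X_{\Gamma^c,:}\ne\mathbf0$, and put
\[
\eta_i=\frac{\nm{\X_{\Gamma^c,:}}_F}{\nm{\X_{\hat\T_i^c,:}}_F},\qquad
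\zeta=\frac{\nm\W_F}{\nm{\X_{\Gamma^c,:}}_F},\qquad
\xi=\frac{\sqrt\kappa\,\sigma+\nu\nm{\A\Z}_F}{\nm{\X_{\Gamma^c,:}}_F}.
\]
The gain over the $i^{\text{th}}$ algorithm is at least $(\eta_\star/\eta_i)^2$, where
\[
\eta_\star=\bigl(1+(\alpha+\nu\zeta+\xi)^2\bigr)^{-1/2}.
\]
Thus MMV-FACS is strictly better whenever $\eta_i<\eta_\star$.
\end{enumerate}
If only $\delta_R\le\delta$ is assumed, \eqref{new} holds with $m$ replaced by $0$ and $\A\Z$ by $\A_{\Gamma^c}\X_{\Gamma^c,:}$.
\end{thm}

\begin{proof}
i) Let $\Omega=\Gamma\cup\T$. We work in the space of matrices with $L$ columns and rows indexed by $\Omega$, with the Frobenius inner product. Matrices on fewer rows are padded with zeros. Let $G$ be left multiplication by $\A_\Omega^T\A_\Omega$, so that $\nm{G-I}\le\delta$. Identifying row sets with subspaces, take
\[
S=\hat\T,\qquad D=(\Gamma\cap\T)\setminus\hat\T,\qquad E=\Gamma\setminus(\T\cup\hat\T),\qquad U=\T\setminus\Gamma .
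\]
Let $x,v,\hat x$ be the restrictions of $\X,\V,\hat\X$ to $\Omega$. Then $x-v=e^1+e^2$, where
\[
e^1=-\A_\Gamma^\dagger(\W+\A\Z),\qquad e^2=x-\A_\Gamma^\dagger\A_\Omega x .
\]
Since $\A_\Gamma\A_\Gamma^\dagger$ is the orthogonal projection onto the range of $\A_\Gamma$,
\begin{equation}\label{e12}
e^1_U=0,\quad \ip{e^1}{Ge^1}\le\nm{\W+\A\Z}_F^2,\quad Ge^2\in U,\quad \nm{e^2_U}=m.
\end{equation}

Put $u=v-\hat x$. Then $u_U=0$, and the normal equations of Steps~1 and~3 give $(Gu)_S=0$. The set $J=\hat\T\setminus\T$ has $|\T\setminus\hat\T|\ge|D|$ elements. By Step~2, each row of $v$ in $J$ is at least as large as each row in $D$. Therefore
\[
\nm{u_D}=\nm{v_D}\le\nm{v_J}\le\nm{x_J}+\nm{e^1_S}+\nm{e^2_S}.
\]
Hence $u_D$ is a sum of three nonnegative multiples $u^0_D,u^1_D,u^2_D$ of itself whose norms are at most $\nm{x_J},\nm{e^1_S},\nm{e^2_S}$, respectively. Set
\[
u^0_E=x_E,\qquad u^1_E=-e^1_E,\qquad u^2_E=-e^2_E .
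\]
These add up to $v_E=u_E$. For $j=0,1,2$, set $u^j_U=0$ and define $u^j_S$ by $(Gu^j)_S=0$. This equation has a unique solution because $G\succ0$. By the same uniqueness, $u=u^0+u^1+u^2$. We obtain
\[
x-\hat x=u^0+(e^1+u^1)+(e^2+u^2).
\]

Since $J\cup E=\Gamma\setminus\T$, \eqref{basic} gives $\nm{u^0}\le\sqrt\kappa\,\sigma$. The pairs $(e^1,u^1)$ and $(e^2,u^2)$ satisfy \eqref{config}, and $e^2+u^2$ vanishes on $E$. Lemmas~\ref{noise} and~\ref{missed}, with \eqref{e12}, now give
\[
\nm{(x-\hat x)_\Gamma}\le\sqrt\kappa\,\sigma+\nu\nm{\W+\A\Z}_F+\alpha m .
\]
Outside $\Gamma$ the error is $\X_{\Gamma^c,:}$, which proves \eqref{new}. The same argument with $\Omega=\Gamma$, $U=\emptyset$ and $e^2=0$ proves the statement under $\delta_R\le\delta$.

By \cite[Lemma~1]{DAH}, which is the matrix form of \cite[Proposition~3.5]{CoSaMP},
\[
\nm{\A\Z}_F\le\sqrt{1+\delta}\,\Bigl(\nm\Z_F+\frac{\nm\Z_{2,1}}{\sqrt{R+K}}\Bigr).
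\]
Insert this and $\nm{\X_{\Gamma^c,:}}_F\le m+\nm\Z_F$ in \eqref{new}. The triangle inequality in $\R^2$ gives
\[
\nm{\X-\hat\X}_F\le\sqrt\kappa\,\sigma+\sqrt{1+(1+\delta)\nu^2}\,\nm\Z_F+C_2\nm\Z_{2,1}+C_3m+\nu\nm\W_F .
\]
The Cauchy--Schwarz inequality for the first two terms yields \eqref{linear}.

ii) Since $m\le\nm{\X_{\Gamma^c,:}}_F$, \eqref{new} gives
\[
\eta_\star\nm{\X-\hat\X}_F\le\nm{\X_{\Gamma^c,:}}_F=\eta_i\nm{\X_{\hat\T_i^c,:}}_F\le\eta_i\nm{\X-\hat\X_i}_F .\qedhere
\]
\end{proof}

Next we compare the new constants with \eqref{old} and \eqref{song}.

\begin{prop}\label{compare}
Let $\psi=\frac12\bigl(\sqrt{(t+2)^2+1}+\sqrt{t^2+1}\bigr)$. Then
\begin{gather}
C_3^2\le(C_3'')^2-\frac{\kappa^2(\kappa-1)^2}{\kappa^2+1},\label{Cest}\\
\tfrac12(1+\delta)(1+t)^2+1+\sqrt{1-\delta^2}\le(1-\delta)\nu^2\le\psi^2 .\label{nuest}
\end{gather}
For every $\delta\in(0,1)$ we have $C_1<C_1'$, $C_2<C_2'$, $C_3<C_3''<C_3'$ and $\nu<\nu''<\nu'$. As $\delta\to1$,
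\[
C_3\sim\frac1{2(1-\delta)},\qquad \nu\sim\frac1{\sqrt2\,(1-\delta)} .
\]
\end{prop}

\begin{proof}
Take $r=1/\kappa$ in \eqref{theta} and use $(C_3'')^2=\kappa(2\kappa-1)$. This gives \eqref{Cest}.

Applying \eqref{basic} to $H$ and $z=(-h_{12}/h_{11},1)^T$ shows that $|h_{12}/h_{11}|\le t$. So $\nm{F_H}$ is at most the norm of $\left(\begin{smallmatrix}1+t&0\\1&1\end{smallmatrix}\right)$, which is $\psi\le\varphi+t$. This proves the upper bound in \eqref{nuest}. For the lower bound, take
\begin{equation}\label{H0}
H_0=\begin{pmatrix}1-\delta^2&-\delta\sqrt{1-\delta^2}\\-\delta\sqrt{1-\delta^2}&1+\delta^2\end{pmatrix}.
\end{equation}
Its eigenvalues are $1\pm\delta$. Apply $F_{H_0}H_0^{-1/2}$ to $(\sqrt{1+\delta},\sqrt{1-\delta})^T/\sqrt2$, a unit eigenvector for $1-\delta$.

Since $\sqrt{1-\delta}\,\nu''=t+\sqrt\kappa+\sqrt2/(1-\delta)>t+\varphi$, we have $\nu<\nu''$. Also,
\[
(1-\delta)^{3/2}\nu''\le1+\sqrt2<2\sqrt2\le(1-\delta)^{3/2}\nu' .
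\]
The remaining comparisons follow from $\nu<\nu'$, $\kappa\le2\nu'$ and the definitions. Finally, $\gamma\sim1-\delta^2$ as $\delta\to1$ by \eqref{cubic}. The asymptotic formulas follow from \eqref{alpha} and \eqref{nuest}.
\end{proof}

\subsection{Exactly $K$-sparse Matrices and Optimality}
For a $K$-sparse matrix, \eqref{new} reads $\nm{\X-\hat\X}_F^2\le m^2+(\alpha m+\nu\nm\W_F)^2$. We show that $\alpha$ and $\nu$ are already optimal on this class.

\begin{thm}\label{sharp}
Fix $\delta,\eta\in(0,1)$, $L\ge1$, $\epsilon>0$, and $m,w\ge0$ not both zero. There are an integer $K$ and an instance with $P=2$, $\delta_{R+K}=\delta$ and a $K$-sparse $\X$, such that $\nm{\X_{\Gamma^c,:}}_F=m$, $\nm\W_F=w$ and
\begin{equation}\label{lower}
\nm{\X-\hat\X}_F^2\ge(1+\alpha^2)m^2+\nu^2w^2-\epsilon .
\end{equation}
If $m>0$, then also $\eta_1=\eta$ and $\nm{\X-\hat\X_1}_F=m/\eta$. The set $\hat\T$ does not depend on tie-breaking, and $M/N$ can be arbitrarily small.
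\end{thm}

\begin{proof}
We may take $L=1$ and append zero columns afterwards. Let $(e^1,u^1)$ and $(e^2,u^2)$ belong to extremal configurations of Lemmas~\ref{noise} and~\ref{missed}. Form the orthogonal direct sum of the two configurations, with operator $G$. Scale the pairs so that $\ip{e^1}{Ge^1}=w^2$ and $\nm{e^2_U}=m$. Then $e=e^1+e^2$ and $u=u^1+u^2$ satisfy \eqref{config}, $e_S\ne0$, and
\[
\nm{e+u}^2=(1+\alpha^2)m^2+\nu^2w^2 .
\]
Choose $\theta\in(0,1)$ with $\nm{e+\theta u}^2\ge\nm{e+u}^2-\epsilon$.

Enlarge $S$ and $D$ to dimensions $n$ and $n-1$, letting $G$ be the identity on the new directions. Choose orthonormal bases in which the coordinates of $e_S$ are all equal, and so are those of $u_D$. We now also use $S,D,U$ for the corresponding index sets. Add one more index $o$, with unit vector $\mathbf 1_o$ and $G\mathbf 1_o=\mathbf 1_o$. Put $c=m\sqrt{\eta^{-2}-1}$ if $m>0$, and $c=1$ otherwise. Define
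\[
v=-e_S+\theta u_D+c\mathbf 1_o,\qquad \X=v+e,\qquad \A=G^{1/2},\qquad \W=-\A e^1 .
\]
The signal vanishes on $S$, so it is $K$-sparse with $K=n+1$. Let $\hat\T_1$ consist of $D$ and two indices of $S$, and let $\hat\T_2=S\cup\{o\}$. Let $\hat\X_i$ agree with $\X$ on $\hat\T_i$. Then $\Gamma^c=U$, and the stated values of $m,w,\eta_1$ and $\nm{\X-\hat\X_1}_F$ hold.

We have $\A^T(\B-\A v)=Ge^2\in U$, so Step~1 returns $v$. Its entries on $S$ have magnitude $\nm{e_S}/\sqrt n$. Those on $D$ have magnitude at most $\theta\nm{e_S}/\sqrt{n-1}$. For large $n$, Step~2 must therefore select $\hat\T=S\cup\{o\}$. The vector $v-\theta u$ is supported on $\hat\T$, and
\[
\A^T\bigl(\B-\A(v-\theta u)\bigr)=G(e^2+\theta u)
\]
vanishes on $\hat\T$. Hence $\hat\X=v-\theta u$ and $\X-\hat\X=e+\theta u$, which proves \eqref{lower}.

Finally, replace $\A$ by $\operatorname{diag}(\A,\sqrt{1+\delta},\A')$ and pad $\X$ and $\W$ with zeros. Here $\A'$ is a matrix with $\delta_{R+K}(\A')\le\delta$, which can be taken arbitrarily wide relative to its height \cite{Baraniuk}.
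\end{proof}

Theorem~\ref{sharp} has three consequences.
\begin{enumerate}
\item Taking $w=0$ or $m=0$ shows that neither $C_3$ nor $\nu$ can be decreased in \eqref{linear}, however large the other constants are made. The same holds for $\alpha$ and $\nu$ in \eqref{new}.
\item For $K$-sparse signals and clean measurements, the infimum of the SRER gain at a given $\eta_i\in(0,1)$ is exactly $(C_3\eta_i)^{-2}$. Fusion is always better if $\eta_i<1/C_3$, and can be strictly worse if $1/C_3<\eta_i<1$.
\item For $K$-sparse signals at any noise level, the gain in Theorem~\ref{main} is within a factor $2$ of the true worst case, because $(\alpha+\nu\zeta)^2\le2(\alpha^2+\nu^2\zeta^2)$.
\end{enumerate}
The remaining coefficient $\sqrt\kappa$ in \eqref{new} is also optimal. Take $\A=H_0^{1/2}$ from \eqref{H0}, $K=1$, $\Gamma=\{1,2\}$, $\X=(2,1)^T$ and $\W=\mathbf0$. Then $\sigma=1$, all other terms vanish, and $\X-\hat\X=(t,1)^T$ has norm $\sqrt\kappa$.

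\section{Numerical Values}
Table~\ref{tab} evaluates the formulas above. The entry at $\delta=0.5$ for $C_3$ uses \eqref{Cest}, and the intervals for $\nu$ use \eqref{nuest}. The constant $C_3''$ is close to optimal for moderate $\delta$, and is too large by a factor tending to $\sqrt2$ as $\delta\to1$. The ratios $C_3'/C_3$, $\nu'/\nu$ and $\nu''/\nu$ are unbounded. At $\delta=0.9$, the noiseless condition for a gain changes from $\eta_i<1/190$ in \cite{DAH} to the exact condition $\eta_i<0.175\ldots$

\begin{table}[ht]
\centering
\caption{Coefficients of the missed signal and of the noise}\label{tab}
\begin{tabular}{c|ccc|ccc}
$\delta$&$C_3'$ \cite{DAH}&$C_3''$ (from \cite{Song})&optimal $C_3$&$\nu'$ \cite{DAH}&$\nu''$ (from \cite{Song})&optimal $\nu$\\\hline
0.5&6&1.491&$\le1.467$&10&6.45&$[2.73,\,2.78]$\\
0.9&190&7.08&5.71&210&58.5&$[10.17,\,10.25]$\\
0.99&19900&70.71&50.75&20100&1555&$[80.68,\,80.82]$
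\end{tabular}
\end{table}

\section{Conclusions}
We proved an error bound for MMV-FACS in which the coefficients of the missed signal, of the noise, and of the signal tail inside the union are optimal for every $\delta\in(0,1)$. It lowers all four constants of \cite{DAH} and gives the exact noiseless threshold for a guaranteed gain. Optimality refers to bounds that hold for all $K$ and $R$ and for arbitrary participating algorithms. We do not claim that the derived constants $C_1$ and $C_2$ are optimal.

\appendices
\section{Proof of Lemma~\ref{noise}}\label{appA}
By compressing $G$ we may assume $U=\{0\}$. Write $a=1-\delta$. Any $H\in\mathcal H$ and $e=(p,q)^T$ give a configuration with $S=D=\R$, $G=H$ and $u=p\,(-h_{12}/h_{11},1)^T$. For it, $e+u=F_He$. The largest value of $\nm{e+u}^2/\ip e{Ge}$ over these planar configurations is $\nu^2$. We show that no configuration has a larger ratio.

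\emph{Step 1: Reduction to scalars.} We claim that for $e\ne0$ the ratio is at most
\begin{equation}\label{Phi}
\Phi=\frac{p^2+2\tau pj+\tau^2p^2+(p+q)^2}{a(p^2+q^2)+(sj-dq)_+^2},\qquad \tau=\frac{sd}{a+s^2},
\end{equation}
for some $s,d,p,q,j\ge0$ with $s^2+d^2=2\delta$, $p^2+q^2=\nm e^2$ and $j\le p$. Here $z_+=\max(z,0)$. If $u_S=0$, take $s=j=0$, $p=\nm{e_S}$ and $q=\nm{e_{D\oplus E}}$.

Suppose $u_S\ne0$. The operator $G-aI$ is positive semidefinite and $((G-aI)u)_S=-au_S$. So $\ell=\ip u{(G-aI)u}^{1/2}$ is positive. Put $y=(G-aI)u/\ell$. By the Cauchy--Schwarz inequality, $yy^T\preceq G-aI$, and thus $\nm y^2\le2\delta$. Let $s=\nm{y_S}$ and $d=\sqrt{2\delta-s^2}\ge\nm{y_{D\oplus E}}$. From $y_S=-au_S/\ell$ and $\ip yu=\ell$ we get
\begin{equation}\label{uS}
\nm{u_S}=\frac{s}{a+s^2}\bigl(\ip{y_D}{u_D}-\ip{y_E}{e_E}\bigr).
\end{equation}
Choose
\[
(p,q)=\begin{cases}(\nm{e_{S\oplus E}},\nm{e_D}),&\text{if }\ip{y_E}{e_E}\le0,\\(\nm{e_S},\nm{e_{D\oplus E}}),&\text{otherwise.}\end{cases}
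\]
In both cases the bracket in \eqref{uS} is at most $dp$, so that
\[
\nm{u_S}\le\tau p,\qquad \ip{y_{D\oplus E}}{e_{D\oplus E}}\le dq,\qquad \nm{(e+u)_D}\le p+q .
\]
Put $j=\ip{e_S}{u_S}_+/\nm{u_S}\le p$. Then $\nm{e+u}^2$ is at most the numerator of \eqref{Phi}. Also $|\ip ye|\ge(sj-dq)_+$, so $\ip e{Ge}\ge a\nm e^2+\ip ye^2$ is at least the denominator. This proves the claim.

\emph{Step 2: The maximizer of $\Phi$.} By homogeneity and compactness, $\Phi$ attains a maximum, which we write as $n/a$. The choice $(p,q,j)=(\varphi,1,0)$, $s=d$ shows that $n>\varphi^2$. If $\tau p=0$, then $a\Phi\le\varphi^2$. So at a maximizer $s,d,p>0$, and we scale to $p=1$. We have $q>0$, since otherwise a small increase of $q$ would increase $\Phi$. In the same way $j>0$. Bounding the numerator by $((1+\tau)^2+2)(1+q^2)$ gives
\begin{equation}\label{nup}
n-1\le2+2\tau+\tau^2 .
\end{equation}

Put $r=d/s$ and $\omega=(n/a)(sj-dq)_+$. The function $\Phi$ is continuously differentiable. Along the rotation $(\dot s,\dot d)=(d,-s)$ we have $\dot\tau=\tau(r-1/r-2\tau)$. The first-order conditions in $q$, in this rotation, and in $j$ are
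\begin{gather}
(n-1)q=1+\omega d,\label{k1}\\
(j+\tau)\,\tau\,(r-1/r-2\tau)=\omega(dj+sq),\label{k2}\\
\tau\ge\omega s,\quad\text{with equality if }j<1.\label{k3}
\end{gather}

Suppose $\omega=0$. Then $j=1$ by \eqref{k3}, and so $rq\ge1$. By \eqref{k2}, $r-1/r=2\tau$, whence $r<1+2\tau$. Combining \eqref{k1} with $n(1+q^2)=(1+\tau)^2+(1+q)^2$ gives $1/q=n-1=(1+\tau)^2+q>r$. This is a contradiction. Hence $\omega>0$, that is, $j>rq$.

Suppose $j<1$. Then $\omega=\tau/s$, and \eqref{k1} and \eqref{k2} become
\[
(n-1)q=1+\tau r,\qquad \tau(r-1/r-2\tau)=q+j(1/r+2\tau)>2q .
\]
In particular $r-1/r>2\tau$. If $r\ge2$, then $rq<1$ gives
\[
n-1>r+\tau r^2\ge2+2\tau r\ge2+2\tau+2\tau^2,
\]
contrary to \eqref{nup}. If $r<2$, then $\tau<3/4$. So $n-1<5$ by \eqref{nup}, and $q>1/5$. But then
\[
\frac25<2q<\tau(r-1/r-2\tau)\le\frac{(r-1/r)^2}8<\frac9{32},
\]
which is false.

Therefore $j=p=1$ and $s>dq$. The maximum of $\Phi$ is then exactly the ratio of the planar configuration with $H=aI+(-s,d)^T(-s,d)\in\mathcal H$ and $e=(1,q)^T$. So the maximum is $\nu^2$, and this configuration gives equality. \hfill$\blacksquare$

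\section{Proof of Lemma~\ref{missed}}\label{appB}
We use the following form of Krein's extension theorem \cite{Krein}; see \cite[Theorem~3.3]{BHG}.
\begin{quote}
(K) Let $Y,Y'$ be real matrices of the same size. There is a symmetric $G$ with $\nm{G-I}\le\delta$ and $GY=Y'$ if and only if $Y^TY'$ is symmetric and $(Y'-Y)^T(Y'-Y)\preceq\delta^2Y^TY$.
\end{quote}

\emph{Step 1: A semidefinite program.} In a configuration with $Ge\in U$, put $g=Ge$ and $h=Gu$. Then $g\in U$, $u_U=0$ and $h_S=0$. Moreover
\begin{equation}\label{Q}
\ip eh=0,\qquad Q:=\delta^2\operatorname{Gram}(e,u)-\operatorname{Gram}(g-e,h-u)\succeq0 .
\end{equation}
By (K), any vectors with these properties come from a suitable $G$.

Take $E=\{0\}$ for now. Let $\rho$ be the supremum of $\nm{(e+u)_{S\oplus D}}^2$ subject to \eqref{Q}, $\nm{u_D}^2\le\nm{e_S}^2$ and $\nm{e_U}^2=1$. This is a semidefinite program in the Gram matrices of
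\[
(e_S,u_S),\qquad(e_D,u_D,h_D),\qquad(e_U,g_U,h_U).
\]
By \eqref{basic}, $\nm e\le\sqrt\kappa$ and $\nm u\le\kappa$. So the feasible set is compact and $\rho$ is attained.

The program is strictly feasible. Take scalars $e_U=g_U=1$, $u_D=h_D=\epsilon$ and $e_S=2\epsilon$, with all other components zero. For small $\epsilon>0$ we have $Q\succ0$ and $\nm{u_D}<\nm{e_S}$. Then add a small multiple of the identity to each of the three Gram matrices, and rescale. By Slater's theorem, the dual program attains the same value $\rho$.

\emph{Step 2: The dual.} For $\lambda,\beta\in\R$, $\mu\ge0$ and a $2\times2$ matrix $\Lambda\succeq0$, put
\begin{align*}
\mathcal L={}&\nm{(e+u)_{S\oplus D}}^2-\lambda\nm{e_U}^2+\mu\bigl(\nm{e_S}^2-\nm{u_D}^2\bigr)\\
&+\kappa\operatorname{tr}(\Lambda Q)+2\kappa(\beta-\Lambda_{12})\ip eh .
\end{align*}
The dual minimizes $\lambda$ subject to $\mathcal L\le0$ for all vectors with $g\in U$, $u_U=0$ and $h_S=0$. Define $r=\beta/\Lambda_{22}$ and
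\begin{gather*}
\Pi_S=\Lambda-\begin{pmatrix}1+\mu&1\\1&1\end{pmatrix},\qquad
\Pi_D=\Pi_S+\mu I-\kappa\Lambda_{22}\begin{pmatrix}r^2&r\\r&1\end{pmatrix},\\
z_0=\Lambda^{-1}\begin{pmatrix}0\\\beta-\Lambda_{12}\end{pmatrix},\qquad
\lambda_0=\kappa\Lambda_{11}\Bigl(\delta^2+\frac{(\beta-\Lambda_{12})^2}{\det\Lambda}\Bigr).
\end{gather*}
The function $\mathcal L$ is a sum over coordinates. After completing squares, a coordinate with scalar entries $e,u,g,h$ contributes
\begin{equation}\label{squares}
\begin{array}{ll}
-\Pi_S[(e,u)]&\text{in }S,\\[1mm]
-\Pi_D[(e,u)]-\kappa\Lambda_{22}(h-u-re)^2&\text{in }D,\\[1mm]
-(\lambda-\lambda_0)e^2-\kappa\Lambda[(g-e,h)-ez_0]\quad&\text{in }U.
\end{array}
\end{equation}
At a dual feasible point the first line forces $\Pi_S\succeq0$, so $\Lambda_{22}\ge1$. The second forces $\Pi_D\succeq0$, whose $(2,2)$ entry gives $\mu\ge1$. Thus $\Lambda\succ0$, and all the divisions above are legitimate. We conclude that
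\begin{equation}\label{dual}
\rho=\min\{\lambda_0:\ \Pi_S\succeq0,\ \Pi_D\succeq0\}.
\end{equation}
Testing $\Pi_D$ on $(1,-r)$ shows that its largest eigenvalue is at least $\mu$. Hence
\begin{equation}\label{trace}
\operatorname{tr}\Pi_D\ge\mu\ge1 .
\end{equation}

\emph{Step 3: The space $E$ does not increase the worst case.} We first find a minimizer of \eqref{dual} at which $\Delta:=(\Pi_D)_{12}=\Lambda_{12}-1-\kappa\beta$ is nonpositive. Fix $\Lambda_{11},\Lambda_{22},\mu$ at their values at some minimizer. In the compact set of optimal pairs $(\Lambda_{12},\beta)$, choose one with the least $\Delta$. The only other entries that depend on this pair are
\[
(\Pi_S)_{12}=\Lambda_{12}-1,\qquad(\Pi_D)_{11}=\Lambda_{11}-1-\kappa\beta^2/\Lambda_{22}.
\]
If $\Delta>0$, make the following small change.
\begin{itemize}
\item If $\beta\ge0$, then $\Lambda_{12}>\max(1,\beta)$. Decrease $\Lambda_{12}$.
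\item If $\beta<0$ and $\beta<\Lambda_{12}$, increase $\beta$.
\item If $\Lambda_{12}\le\beta<0$, increase both by the same amount.
\end{itemize}
In each case $\Delta$ decreases, using $\kappa>1$ in the last. None of $|\Lambda_{12}-1|$, $|\beta|$, $|\Lambda_{12}|$, $|\beta-\Lambda_{12}|$ increases. So the point stays feasible and $\lambda_0$ does not increase, a contradiction.

Thus $\Delta\le0$, and \eqref{trace} gives $\Pi_D[(1,-1)]\ge\mu$. Now take any configuration with $Ge\in U$, and form $\mathcal L$ with these multipliers and $\lambda=\rho$. A coordinate of $E$ has $u=-e$ and $g=0$, and contributes
\[
-\bigl(\Pi_D[(1,-1)]-\mu\bigr)e^2-\kappa\Lambda_{22}(h-u-re)^2\le0 .
\]
So $\mathcal L\le0$ still holds. By \eqref{config} and \eqref{Q}, it follows that $\nm{(e+u)_{S\oplus D}}^2\le\rho\nm{e_U}^2$.

It remains to show that $\rho=\alpha^2$. A primal and a dual feasible point are both optimal exactly when
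\begin{equation}\label{slack}
Q=0,\qquad\nm{u_D}=\nm{e_S},\qquad\text{all terms in \eqref{squares} vanish}.
\end{equation}
Since $\Pi_D\ne0$ and $\Lambda\succ0$, the Gram matrices on $D$ and $U$ then have rank at most one. We may therefore take $D=U=\R$ and $e_U=1$ at an optimum.

\emph{Step 4: Points with $\dim S=1$.} Consider feasible points with $S=D=U=\R$, $e_U=1$ and $|u_D|=|e_S|$. After a change of sign on $D$ we have $u_D=e_S$. Write the first two columns of $G$ as $\binom{H}{b^T}$. By (K), the possible pairs $(H,b)$ are those with $H$ symmetric and $(H-I)^2+bb^T\preceq\delta^2I$. Equivalently,
\[
H\in\mathcal H,\qquad b=\bigl(\delta^2I-(H-I)^2\bigr)^{1/2}z,\qquad\nm z\le1 .
\]
Here $e_{S\oplus D}=-H^{-1}b$ and $(e+u)_{S\oplus D}=-F_HH^{-1}b$. The best value of these points is therefore $\alpha_1^2$, where $\alpha_1$ is the maximum in the first line of \eqref{alpha}.

The choice $H=(1-\delta^2)I$ gives $\rho\ge\alpha_1^2\ge\varphi^2t^2$. A feasible point with $e_S=0$ has $u=0$ and value at most $t^2$, by \eqref{basic}. So $e_S\ne0$ and $u_D\ne0$ at every optimum. If some dual minimizer has $\Pi_S\ne0$, then \eqref{slack} forces the Gram matrix on $S$ to have rank one, and $\rho=\alpha_1^2$.

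\emph{Step 5: Dual points with $\Pi_S=0$.} For such points $\Lambda_{22}=1$, and $\Pi_D\succeq0$ means $\mu\ge\kappa(1+r^2)$. If the point is optimal, then $\Pi_D$ is singular because $u_D\ne0$, and so $\mu=\kappa(1+r^2)$. For every real $r$, this choice is feasible and has $\lambda_0=\Theta(r)$. Hence $\rho\le\Theta(r)$. Now
\[
\Theta'(r)=2\Bigl(\kappa r-\frac{1+r}{1+r^2}\Bigr)\Bigl(\kappa+\frac{1-r}{1+r^2}\Bigr).
\]
The last factor is positive, and by \eqref{cubic} the first vanishes only at $r=\gamma$. The only candidate for a dual minimizer with $\Pi_S=0$ therefore has $r=\gamma$ and $\mu=1+1/\gamma$.

We test this candidate with \eqref{slack}. The last two lines of \eqref{squares} force
\[
(e_D,u_D,h_D)=d\,(\gamma,1,1+\gamma^2),\qquad
(g_U-1,h_U)=\frac{1-\gamma}{1+\gamma}\,(\gamma,-1-2\gamma)
\]
for some real $d$. The equation $\ip eh=0$ gives
\[
d^2=\frac{(1+2\gamma)(1-\gamma)}{\gamma(1+\gamma)(1+\gamma^2)} .
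\]
The space $S$ contributes $-(1-\delta^2)\operatorname{Gram}(e_S,u_S)$ to $Q$, so $Q=0$ determines this Gram matrix. Substituting $\delta^2=(1-\gamma^3)/(1+\gamma)$ gives
\begin{equation}\label{GramS}
\operatorname{Gram}(e_S,u_S)=d^2\begin{pmatrix}1&\chi\\\chi&(1-\gamma)\chi/\gamma-1\end{pmatrix},\qquad\chi=1+\gamma-\gamma^2 .
\end{equation}
In particular, the remaining condition $\nm{u_D}=\nm{e_S}$ holds. The candidate is thus optimal if and only if \eqref{GramS} is positive semidefinite. Its determinant is
\[
d^4\,\frac{1+\gamma}\gamma\bigl((1-3\gamma)(1-\gamma^2)-\gamma^4\bigr),
\]
which is nonnegative exactly when $\delta\ge\delta_0$.

For $\delta\ge\delta_0$ we obtain
\[
\rho=\Theta(\gamma)=\frac{(1+2\gamma)^2(1-\gamma)}{\gamma^2(1+\gamma^2)} .
\]
For $\delta<\delta_0$, every dual minimizer has $\Pi_S\ne0$, and Step~4 gives $\rho=\alpha_1^2$. In both cases $\rho=\alpha^2$. By (K), a primal optimum yields the extremal configuration stated in the lemma. \hfill$\blacksquare$

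\end{document}
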